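\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Rh}{\mathbb{R}_{\mathrm{hol}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Characterising the o-minimal Pfaffian systems\\ using median summation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The holonomic gradient method represents a function by a linear Pfaffian system with rational coefficients. We determine when the solutions of such a system have the finiteness properties of semialgebraic functions. In any rank and any number of variables, a fundamental matrix is definable in an o-minimal structure if and only if its formal exponents along every rational arc are real. We also treat oscillating systems, on real or complex domains, whose formal monodromy has eigenvalues of modulus one. Their solutions are finite sums of terms $Ae^{\ii\phi}$, where the phases $\phi$ are subanalytic and the amplitudes $A$ of all systems belong to one o-minimal structure. A polynomial B\'ezout bound for their entire solutions follows.
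\end{abstract}

\section{Introduction}

Let $P_1,\dots,P_d$ be $r\times r$ matrices of rational functions of $\theta\in\C^d$, and let $Z$ be the set of their poles. We consider an integrable Pfaffian system
\begin{align}
 \partial_iG=P_i(\theta)G,\qquad i=1,\dots,d. \label{eq:P}
\end{align}
Away from a hypersurface, every holonomic function is a component of a solution of such a system. The holonomic gradient method of Nakayama et al.\ (2011) evaluates normalising constants by integrating \eqref{eq:P} along paths. For the Bingham constant $C(\theta)=\int_{S^{d-1}}\exp(\sum_i\theta_ix_i^2)\,dx$, Sei and Kume (2013) found that $G=\operatorname{grad}C$ satisfies
\begin{align}
 dG_j=G_j\,d\theta_j+\frac12\sum_{k\ne j}(G_k-G_j)\,d\log(\theta_j-\theta_k). \label{eq:SK}
\end{align}
They then used the permutation symmetry of $C$ to show that the Newton flow towards the maximum likelihood estimate, if suitably started, never meets $Z$.

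That is a statement about the global geometry of a solution, and it raises general questions. How often can a path defined in terms of $G$ cross a hypersurface? How many isolated roots can a likelihood equation have? All such questions have finite answers, uniformly in any parameters, when $G$ is definable in an o-minimal structure. The sine function shows that this cannot always be so. We prove that, for a fundamental matrix, oscillation along a curve is the only obstruction.

An \emph{arc} in a set $\Omega\subset\C^d\setminus Z$ is a map $(0,\delta)\to\Omega$ whose coordinates are convergent Laurent series in $\tau$, with at most a pole at $0$. After $\tau$ is replaced by a power, the restriction of \eqref{eq:P} to an arc has a formal fundamental matrix
\begin{align}
 \hat H(\tau)\,\tau^Le^{\Lambda}. \label{eq:formal}
\end{align}
Here $\hat H$ is a formal Laurent series, $\Lambda$ is diagonal with entries in $\tau^{-1}\C[\tau^{-1}]$, and $L$ is constant and commutes with $\Lambda$. The \emph{exponents} are the entries of $\Lambda$ and the eigenvalues of $L$. The system is \emph{unitary} on $\Omega$ if $L$ has real eigenvalues along every arc. This places no restriction on $\Lambda$. It holds for the Airy equation and for the Bessel and Kummer equations with real parameters, and it is preserved by sums, tensor products and rational substitutions.

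We construct one o-minimal expansion $\Rh$ of $\R_{\mathrm{an},\exp}$ with the following properties.
\begin{itemize}
\item A fundamental matrix of an arbitrary system \eqref{eq:P} on a real semialgebraic domain is definable in some o-minimal structure if and only if all exponents are real. It is then definable in $\Rh$ (Theorem~\ref{thm:iff}).
\item Every solution of a unitary system, on a real or complex domain, is piecewise $Ae^{\ii\phi}v$. The matrix $A$ is definable in $\Rh$, the matrix $\phi$ is real, diagonal and subanalytic, and $v$ is constant (Theorem~\ref{thm:amp}).
\item Polynomial equations in $\theta$ and an entire solution of a unitary system have $O(R^N)$ isolated roots in the ball of radius $R$ (Corollary~\ref{cor:bez}). No such bound holds for general entire functions of finite order (Cornalba and Shiffman, 1972).
\end{itemize}

Several cases are known. The Pfaffian functions of Khovanskii (1991), which are o-minimal by Wilkie (1999), solve triangular systems, and \eqref{eq:P} need not be triangular. Le Gal et al.\ (2013) treat non-interlaced linear systems of rank two in one variable. Regular singular unitary systems are definable in $\R_{\mathrm{an},\exp}$; see Bakker and Mullane (2023). Van den Dries and Speissegger (2000) cover series that are multisummable in the real direction. Grimm et al.\ (2024) apply their theorem to partition functions without a Stokes phenomenon in that direction. Rolin et al.\ (2007) obtain o-minimality of individual trajectories from hypotheses on Stokes multipliers.

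The difficulty in general is that the real direction is a Stokes direction, and that in several variables Stokes directions approach it from both sides. We therefore combine the median summation of \'Ecalle (1992) with a factorisation of the Stokes matrix according to the imaginary parts of the exponents. The main step, Lemma~\ref{lem:key}, shows that the resulting sum respects all analytic relations between the formal series. Its use of an algebraic group is modelled on Ramis's density theorem (see Martinet and Ramis, 1991).

Section 2 collects the results we quote. Section 3 constructs the sum. Section 4 proves the theorems and applies them to \eqref{eq:SK}, and Section 5 discusses their limits. Two technical proofs are given in the appendices.

\section{Review of o-minimality and asymptotic solutions}

\subsection{O-minimal structures}

An expansion of the real field is \emph{o-minimal} if every definable subset of $\R$ is a finite union of points and intervals. The sets in a definable family then have a bounded number of connected components (van den Dries, 1998). We identify $\C$ with $\R^2$, and \emph{subanalytic} always means globally subanalytic. We use the following theorem of Lion (2002), which rests on Wilkie (1999).

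\begin{itemize}
\item[(L)] Let $\mathcal F_n$, $n\ge1$, be algebras of real analytic functions on $\R^n$. Suppose that they contain the affine functions and are closed under affine substitutions, partial derivatives and inversion of nowhere vanishing members. If $\{F=0,\ \det dF\ne0\}$ is finite for every $n$ and every $F\in\mathcal F_n^n$, then these functions generate an o-minimal structure.
\end{itemize}

Let ${}^*\R$ be a sufficiently saturated nonstandard extension of $\R$. A \emph{unit} is a germ that does not vanish at the origin. We use rectilinearisation in the following form.

\begin{itemize}
\item[(R)] Let finitely many real subanalytic functions on $\Omega$ be given, including the coordinates, and let $\xi\in{}^*\Omega$. There are an analytic map $\rho:(0,\delta)^n\to\Omega$ and an infinitesimal point $p$ such that $\rho(p)=\xi$, $d\rho(p)$ is injective, and each function becomes $0$ or $u(X)X^{\pm m}$, with $u$ an analytic unit and $m\in\mathbb N^n$.
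\end{itemize}

To obtain (R), take a subanalytic set of least dimension that contains $\xi$. Apply the uniformisation and rectilinearisation theorems (Bierstone and Milman, 1988) to the graph of the functions over this set, in a product of projective lines. Minimality keeps $\xi$ off the images of the faces and critical sets. Note that $n\ge1$ unless $\xi$ is standard.

\subsection{The normal form}

A \emph{system on} an open set $U\subset\R^n$ is the pull-back of some \eqref{eq:P} by an analytic subanalytic map $U\to\C^d\setminus Z$. Systems are closed under direct sums, tensor products, complex conjugation and analytic subanalytic substitutions.

For a direction $a\in\R^n$, let $\cA$ be the ring of holomorphic functions with every derivative bounded on a small polysector around $\arg X=a$. Write $\cA[1/X]$ for its localisation at $X_1\cdots X_n$. A system on $(0,\delta)^n$ is in \emph{normal form} if the following hold.

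\begin{itemize}
\item[(N1)] There is a block diagonal model $\Psi=X_1^{L_1}\cdots X_n^{L_n}e^{\Lambda}$. The $j$th block of $\Lambda$ is a scalar $\lambda_j\in\C\{X\}[1/X]$. The $L_i$ are constant and commute, and no two eigenvalues of any $L_i$ differ by a nonzero integer.
\item[(N2)] For $j\ne k$ we have $\lambda_k-\lambda_j=u_{jk}X^{-m_{jk}}$, where $u_{jk}$ is a unit and $0\ne m_{jk}\in\mathbb N^n$. The $m_{jk}$ form a chain in the componentwise order. Each of $\im\lambda_j$ and $\im(\lambda_k-\lambda_j)$ is either analytic at $0$ or a unit divided by a nonconstant monomial.
\item[(N3)] Around every direction there is a fundamental matrix $H\Psi$, with $H$ over $\cA$ and $H^{-1}$ over $\cA[1/X]$. All these $H$ have the same Taylor series.
\end{itemize}

\begin{lemma}\label{lem:nf}
Let $\nu:\Omega\to\C^d\setminus Z$ be subanalytic and $\xi\in{}^*\Omega$. The map $\rho$ in (R) can be chosen so that the pull-back of \eqref{eq:P} by $\nu\circ\rho$ is in normal form. If this pull-back is unitary, the $L_i$ have real eigenvalues.
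\end{lemma}

\begin{proof}
By Kedlaya (2011) and Mochizuki (2011), the system has a good formal structure on a smooth projective modification of $\mathbb P^d$. This means that in ramified local coordinates $z$, adapted to a normal crossing boundary, it is formally meromorphically equivalent to a model $\prod z_i^{L_i}e^\Lambda$ in which each difference $\lambda_k-\lambda_j$ is a unit divided by a nonconstant monomial. The formal equivalence lifts to one over $\cA[1/z]$ around every direction (Majima, 1984; Mochizuki, 2011; Sabbah, 2013, Chapter 12).

Take such coordinates at the standard part of a lift of $\nu(\xi)$. Apply (R) to the real and imaginary parts of $\nu$, $z_i$, $\lambda_j$ and $\lambda_k-\lambda_j$, and to the quotients of the $|\lambda_k-\lambda_j|$. For the boundary coordinates include also $|z_i|$ and $z_i/|z_i|$. These coordinates become nonconstant monomials times units, so the decompositions pull back and (N2) holds. Move the powers of units and the integer parts of the eigenvalues of the $L_i$ into $H$. By compactness of the torus of directions, one scalar monomial then clears the poles of $H$. The last assertion follows by restricting to the arcs $X_i=\tau^{b_i}$.
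\end{proof}

\subsection{Summable germs}

Fix $|\vartheta|<\pi/2$. Let $I_0$ be the full circle of directions of $\tau$, and put $I_\kappa=\{|\kappa\arg\tau-\vartheta|\le\pi/2\}$ for integers $\kappa\ge1$. A function is \emph{small of order} $\kappa$ if it is $O(\exp(-c|\tau|^{-\kappa}))$ for some $c>0$.

Let $f(\tau,w)$ be defined for small $\tau>0$ and for $w$ in a complex polydisc. It is \emph{$\vartheta$-summable} if for each $\kappa\ge0$ there is a finite family $f_\kappa$ of bounded holomorphic functions, defined for $\tau$ in open sectors covering $I_\kappa$, with two properties. Each member of $f_\kappa$ differs from each member of $f_\kappa$ or $f_{\kappa+1}$ by a function small of order $\kappa+1$. For large $\kappa$ the only member of $f_\kappa$ is a continuation of $f$.

This is multisummability in the sense of Malgrange and Ramis (1992), where the next two facts can be found. By the Ramis--Sibuya theorem, the members of $f_0$ share an asymptotic series $\hat f$ in $\tau$, and they are small of order $1$ if $\hat f=0$. By the relative Watson lemma, if the members of $f_\kappa$ are small of order $\kappa\ge1$, they are small of order $\kappa+1$. Induction and the ordinary Watson lemma give
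\begin{align}
 f\text{ summable},\quad \hat f=0\quad\Longrightarrow\quad f=0. \label{eq:watson}
\end{align}
The following operations preserve summability, because they act on the families member by member and are Lipschitz up to a power of $\tau$:
\begin{itemize}
\item[(T1)] sums, products, and substitution for $w$ of germs with $\hat f(0,0)=0$;
\item[(T2)] solving $f=0$ for $w_i$, when $\hat f(0,0)=0\ne\partial_{w_i}\hat f(0,0)$;
\item[(T3)] $f\mapsto(f-f|_{w_i=0})/w_i$;
\item[(T4)] $f\mapsto f/\tau$, when $\hat f(0,w)\equiv0$.
\end{itemize}

\begin{example}
The function $E(z)=\int_0^\infty e^{-u}(u+z)^{-1}du$ solves $E'=E-1/z$. Its continuations across the negative axis from above and from below differ by $2\pi\ii e^z$, up to sign. On the axis this difference is harmless. On the curve $z=-x+\ii\sqrt x$ it oscillates, so at most one continuation is definable in a given o-minimal structure. Both continuations have the same asymptotic series there, and it is not summable in the real direction. We need a consistent choice in all such situations. \qed
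\end{example}

\section{A canonical fundamental matrix}

In this section the system is in normal form. We put $\omega_{jk}=u_{jk}(0)$. We use one elementary fact about groups.

\begin{itemize}
\item[(F)] Suppose that the Lie algebra of a unipotent group is graded, and that its weight spaces are partitioned into classes each of which spans a subalgebra. Then every group element is uniquely a product of elements of the corresponding subgroups, in any prescribed order.
\end{itemize}
This follows by induction, after dividing by a homogeneous central line.

\subsection{Generic directions}

Say that the pair $(j,k)$ \emph{decays} at $a\in\R^n$ if $\cos(\arg\omega_{jk}-m_{jk}\cdot a)>0$. Let $m_1<\dots<m_q$ be the distinct $m_{jk}$, and say that $(j,k)$ has \emph{level} $l$ if $m_{jk}=m_l$. If $(j,k)$ and $(k,k')$ decay at $a$, then so does $(j,k')$, and its level is the larger of their levels.

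Let $\mathfrak n_{jk}$ be the space of matrices supported in the block $(j,k)$ that commute with $L_i$ whenever $(m_{jk})_i=0$. Let $\cN$ be the sheaf of groups on $\R^n$ whose stalk at $a$ is $I+\bigoplus\mathfrak n_{jk}$, summed over the pairs that decay at $a$. Let $\cS$ be the sheaf of all matrices $H$ as in (N3). Then $\cN$ acts simply transitively on $\cS$ by
\[
 H\cdot c=H\Psi c\Psi^{-1}.
\]
Indeed, two sections differ by some $\Psi c\Psi^{-1}$, with $c$ constant, that lies in $\cA[1/X]$ and has expansion $I$. This forces identity blocks on the diagonal of $c$. A nonzero block $(j,k)$ must decay. It must also be free of logarithms and nonintegral powers of the $X_i$ with $(m_{jk})_i=0$, which by (N1) means that it lies in $\mathfrak n_{jk}$. The converse is clear.

Let $\cN_l\subset\cN$ be the normal subgroup formed from the pairs of level greater than $l$. Call $\vartheta\in(-\pi/2,\pi/2)$ \emph{generic} if it is not the argument of any $\omega_{jk}$. Put
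\[
 J=[\vartheta-\pi/2,\vartheta+\pi/2],\qquad W_l=\{a\in\R^n: m_1\cdot a,\dots,m_l\cdot a\in J\}.
\]
The next lemma is a version in several variables of a construction of Balser et al.\ (1979).

\begin{lemma}\label{lem:sec}
For generic $\vartheta$ there are unique compatible sections $s_l$ of $\cS/\cN_l$ over $W_l$, $0\le l\le q$. Put $H^\vartheta=s_q$ and $\Phi^\vartheta=H^\vartheta\Psi$. If $\vartheta<\vartheta'$ are generic, then $\Phi^{\vartheta'}=\Phi^\vartheta c$, where $c\in I+\bigoplus\mathfrak n_{jk}$ involves only pairs with $\vartheta<\arg\omega_{jk}<\vartheta'$.
\end{lemma}

\begin{proof}
There is only one $s_0$. Given $s_{l-1}$, its lifts form a torsor under $\cN_{l-1}/\cN_l$. The stalks of this group depend only on $t=m_l\cdot a$, and multiples of $(1,\dots,1)$ show that $t$ maps $W_l$ onto $J$. Each pair of level $l$ decays on a proper initial or a proper final subinterval of $J$. None decays throughout $J$, so a lift is unique.

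For existence we may, by uniqueness, intersect $W_l$ with a large cube. A slice on which $t$ is constant is compact and convex, and the group is constant on it. So there is a lift on the slice, and hence on a thin slab around it. We glue finitely many slabs from left to right. Suppose that the lift $\sigma$ already built and the next lift $\sigma'$ satisfy $\sigma'=\sigma c$ on their common slice. By (F), $c=c_1c_2$, where $c_1$ uses pairs decaying on initial subintervals and $c_2$ uses pairs decaying on final ones. Then $\sigma c_1$ and $\sigma'c_2^{-1}$ are lifts that agree on the slice.

For the last assertion, suppose inductively that $s'_{l-1}=s_{l-1}c$ on $W_{l-1}\cap W'_{l-1}$, with $c$ of the stated kind and of level less than $l$. The pairs in $c$ decay on this set. On $W_l\cap W_l'$ the sections $s_l'$ and $s_lc$ then differ by pairs of level $l$ that decay for all $t\in J\cap J'$. These are the pairs with $\vartheta<\arg\omega_{jk}<\vartheta'$.
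\end{proof}

A \emph{tube} is a map $\pi(\tau,w)$ each of whose coordinates is $0$ or $\tau^{b_i}t_i(\tau,w)$, where $b_i\in\mathbb N$ and $t_i$ is a real convergent series with $t_i(0,0)>0$. Its \emph{end} is $\pi(0,0)$.

\begin{lemma}\label{lem:sum}
For generic $\vartheta$ there is $\delta>0$ such that $(DH^\vartheta)\circ\pi$ is $\vartheta$-summable for every iterated partial derivative $D$ and every tube with end in $[0,\delta]^n$.
\end{lemma}

\begin{proof}
We first choose representatives of the $s_l$ uniformly. Lemma~\ref{lem:sec} remains true when $J$ is slightly enlarged. By compactness of the torus, for small $\varepsilon$ every cube of directions of radius $\varepsilon$ carries a section $H_0$ of $\cS$ on a polysector of fixed radius. If the cube is centred in $W_l$, then $s_l$ is represented on it by $H_0\cdot c$, where $c$ is constant and its pairs decay on the whole cube. Two representatives of $s_l$ differ by pairs of level greater than $l$ that decay on the intersection of their cubes. If a pair decays on the $\varepsilon/2$-neighbourhood of $\arg X$, then
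\[
 \re(\lambda_k-\lambda_j)\ge c_0|X^{-m_{jk}}|\qquad\text{for }\max_i|X_i|\le2\delta,
\]
where $c_0,\delta>0$ are independent of the cube. Thus on the concentric cubes of radius $\varepsilon/2$ the representatives have bounded derivatives for $|X_i|\le2\delta$, and the exponentials in their differences obey this estimate.

Now take a tube, and put $b_i=0$ for its zero coordinates. Put $o_l=m_l\cdot b$, or $o_l=\infty$ if $X^{m_l}\circ\pi=0$. Given $\kappa$, let $l\ge0$ be the number of levels with $o_l\le\kappa$. If $\arg\tau\in I_\kappa$, then $b\arg\tau\in W_l$. Define the family $f_\kappa$ by applying $D$ to representatives of $s_l$ and composing with $\pi$. The required differences are small of order $o_{l+1}\ge\kappa+1$, and they vanish for large $\kappa$.

For $\kappa=0$ the family must also close up around the circle. In this case translation by $2\pi b$ preserves $W_1,\dots,W_l$, so it preserves $s_l$ by uniqueness.
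\end{proof}

\subsection{The degenerate direction}

Consider first a system along an arc. After ramification it is in normal form with $n=1$. For generic $\vartheta$, the columns of $\Phi^\vartheta$ split the solution space as $\bigoplus_\lambda V_\lambda^\vartheta$, where $\lambda\in\tau^{-1}\C[\tau^{-1}]$.

Any fundamental matrix that is a $\vartheta$-sum of a formal one \eqref{eq:formal} gives the same splitting. Indeed, two formal fundamental matrices differ by a constant matrix that respects $\Lambda$, and by \eqref{eq:watson} their sums differ by the same matrix. Hence the splitting is compatible with ramification, direct sums and tensor products. Complex conjugation replaces $\vartheta$ by $-\vartheta$.

Order the real polynomials in $1/\tau$ by their values for small $\tau>0$. If $0<\arg\omega_{jk}<\pi/2$, then $\im\lambda_j<\im\lambda_k$, and the reverse holds for negative arguments. By Lemma~\ref{lem:sec}, the spaces
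\[
 V^+=\bigoplus_{\im\lambda\le0}V_\lambda^{\vartheta},\qquad V^-=\bigoplus_{\im\lambda\ge0}V_\lambda^{-\vartheta}
\]
therefore do not depend on the generic choice of $\vartheta>0$. We call a solution \emph{steady} if it lies in $V^+\cap V^-$ along every arc. Direct sums, tensor products, conjugates and pull-backs of steady solutions are steady. If $\Lambda$ is real along every arc, all solutions are steady.

Return to $n$ variables. Choose $\vartheta_0\in(0,\pi/2)$ so that no $\omega_{jk}$ has $0<|\arg\omega_{jk}|\le\vartheta_0$, and write $\Phi^\pm=H^\pm\Psi$ for $\Phi^{\pm\vartheta_0}$. By Lemma~\ref{lem:sec},
\[
 \Phi^-=\Phi^+S,\qquad S\in N=I+\bigoplus_{\omega_{jk}>0}\mathfrak n_{jk}.
\]
By (N2), as $X\to0$ each $\im(\lambda_j-\lambda_k)$ tends to $-\infty$, stays bounded or tends to $+\infty$. Use (F) to factor $S=S_<S_0S_>$ according to these three cases. Define
\begin{align}
 \Phi^\circ=H^\circ\Psi=\Phi^+S_<S_0^{1/2}=\Phi^-S_>^{-1}S_0^{-1/2}, \label{eq:can}
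\end{align}
where $S_0^{1/2}$ is the unipotent square root.

\begin{lemma}\label{lem:can}
\begin{itemize}
\item[(a)] For small $\delta$, each column of $\Phi^\circ e^{-\ii\im\Lambda}$ is a steady solution on $(0,\delta)^n$ of the system twisted by the corresponding $e^{-\ii\im\lambda_k}$.
\item[(b)] If $\Phi^\circ v$ is steady, then $v_k=0$ whenever $\im\lambda_k$ is unbounded.
\item[(c)] The matrix $H^\circ$ of the conjugate system is $\overline{H^\circ}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) An arc in $(0,\delta)^n$ is a tube, and $\pm\vartheta_0$ are generic for it when $\delta$ is small. By Lemma~\ref{lem:sum}, the columns of $\Phi^\pm$ give the splittings $V^{\pm\vartheta_0}_\lambda$ along the arc. By \eqref{eq:can}, a column of $\Phi^\circ$ in block $k$ is a combination of columns of $\Phi^+$ in blocks $j$ with $\im(\lambda_j-\lambda_k)$ bounded above. It is also a combination of columns of $\Phi^-$ with $\im(\lambda_j-\lambda_k)$ bounded below. After the twist it lies in $V^+\cap V^-$.

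(b) Restrict to the arc $(\tau,\dots,\tau)$. The matrix $S_<S_0^{1/2}$ and its inverse preserve the space of vectors supported on the blocks where $\im\lambda_k$ is bounded above. So $\Phi^\circ v\in V^+$ forces $v$ to be supported there. In the same way, $\Phi^\circ v\in V^-$ forces it to be supported where $\im\lambda_k$ is bounded below.

(c) Conjugation exchanges $\Phi^+$ and $\Phi^-$ and changes the signs of the imaginary parts. The factorisation for the conjugate system is therefore $\bar S_>^{-1}\bar S_0^{-1}\bar S_<^{-1}$, and the two expressions in \eqref{eq:can} are exchanged.
\end{proof}

\subsection{Quasi-analyticity}

Let $\pi$ be a tube with end $0$. Call a pair \emph{absent} if $X^{m_{jk}}\circ\pi=0$. The contribution of an absent pair to $H^+\cdot c$, $c\in N$, vanishes on the tube with all its derivatives. Let $N_\pi$ be the quotient of $N$ by the absent pairs.

Call $\pi$ \emph{thin} if, for each remaining pair, the polar part in $\tau$ of $(\lambda_k-\lambda_j)\circ\pi$ does not depend on $w$. This polar part is the \emph{weight} of the pair. The weights grade the Lie algebra of $N_\pi$, and their leading coefficients are positive.

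Fix finitely many thin tubes, each attached to the given system or to its conjugate. Let $\mathbf N$ be the product of their groups $N_\pi$. A \emph{term} is an expression built by (T1)--(T4) from convergent series in $(\tau,w)$ and from symbols for the entries of the $(DH)\circ\pi$. For $g\in\mathbf N$, the \emph{value} $f^g$ of a term $f$ is obtained by reading $H$ as $H^+\cdot g_\pi$ on the tube $\pi$. It is defined for small $\tau>0$ and is holomorphic in $w$. It has an asymptotic series $\hat f$, uniform in $w$, which does not depend on $g$.

Call $g$ \emph{faithful} if $\hat f=0$ implies $f^g=0$ for every term $f$. We write $S$, $S_<$, $S_0$ and $S_>$ also for the corresponding elements of $\mathbf N$.

\begin{lemma}\label{lem:key}
The element $S_<S_0^{1/2}$ is faithful.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sum} and \eqref{eq:watson}, both $I$ and $S$ are faithful. We show that the faithful elements form an algebraic subgroup with graded Lie algebra.

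\emph{Step 1.} For each term $f$ there is a term $\tilde f(\tau,w,z)$ such that, for all $g,h\in\mathbf N$,
\begin{align}
 f^{gh}(\tau,w)=\tilde f^g(\tau,w,z),\qquad z_\nu=h_\nu e^{-\mu_\nu}\tau^{\alpha_\nu}(\log\tau)^{n_\nu}. \label{eq:exp}
\end{align}
There are finitely many $z_\nu$, and $h_\nu$ is a linear coordinate of $h-I$ of weight $\mu_\nu$. For a symbol, \eqref{eq:exp} follows from thinness and Leibniz's rule applied to $(H^+\cdot g)\Psi h\Psi^{-1}$. It passes through (T1)--(T3) with $z$ as a parameter. For (T4), substitute $z=\tau z'$, which lowers the $\alpha_\nu$ by one. At $\tau=0$ the series of $\tilde f$ is then $\hat f(0,w)=0$, so we may divide by $\tau$.

Expand $\tilde f^g=\sum_\beta f_\beta^gz^\beta$. The $f_\beta$ are terms, and $|f^g_\beta|\le K^{1+|\beta|}$ by Cauchy's estimates. Give $\beta$ the weight $\sum\beta_\nu\mu_\nu$. Since the leading coefficients are positive, descending induction on the degree shows that each weight occurs only finitely often. Collecting equal weights gives
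\[
 f^{gh}=\sum_\mu e^{-\mu}F^g_\mu(h).
\]
Here $F_\mu^g(h)$ is a finite sum of products $h^\beta\tau^\alpha(\log\tau)^nf_\beta^g$. Let $\hat F_\mu(h)$ be its formal series, which does not depend on $g$.

\emph{Step 2.} Let $g$ be faithful. We claim that $f^{gh}=0$ if and only if $\hat F_\mu(h)=0$ for all $\mu$.

Suppose that $\hat F_\mu(h)=0$. Group its summands by $n$ and by $\alpha$ modulo $\mathbb Z$. Up to a factor $\tau^\alpha(\log\tau)^n$, each group is a term with zero series. Hence $F_\mu^g(h)=0$. This proves one direction.

Conversely, let $B$ be the set of $\beta$ whose weight $\mu$ has $\hat F_\mu(h)\ne0$, and suppose that $B$ is not empty. We have just seen that the other $\beta$ contribute nothing. By Dickson's lemma, $B$ has finitely many minimal elements in the componentwise order. Let $\mu_0$ be the least real part of their weights. Every other element of $B$ exceeds a minimal one. Also, distinct real parts of weights differ by at least $c/\tau$. The Cauchy estimates therefore give
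\[
 e^{\mu_0}f^{gh}=\sum_{\re\mu=\mu_0}e^{-\ii\im\mu}F_\mu^g(h)+O(e^{-c/\tau}),
\]
where the sum runs over a finite nonempty set of weights of $B$.

Suppose that $f^{gh}=0$. Fix a generic $w$ and divide by the largest scale $\tau^{a}(\log\tau)^n$, $a\in\R$, that occurs in the sum. We find that a nontrivial combination $\sum c_je^{\ii\varphi_j}$ tends to $0$. The $\varphi_j$ are distinct, and each is a real polynomial in $1/\tau$ without constant term plus a real multiple of $\log\tau$. But the mean square of this combination with respect to $\log(1/\tau)$ tends to $\sum|c_j|^2>0$. This proves the claim.

\emph{Step 3.} Let $\Gamma\subset\mathbf N$ be defined by the equations $\hat F_\mu(h)=0$, for all $\mu$ and all terms with $\hat f=0$. By Step 2, if $g$ is faithful, then $gh$ is faithful exactly when $h\in\Gamma$. Taking $g=I$ shows that $\Gamma$ is the set of faithful elements, and it follows that $\Gamma$ is closed under products. Being Zariski closed, it is an algebraic subgroup, and it is connected because it is unipotent.

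The defining equations are homogeneous for the weights. Thus $\Gamma$ is stable under the automorphisms $h_\nu\mapsto\chi(\mu_\nu)h_\nu$, for every character $\chi$ of the lattice of weights. Its Lie algebra is therefore graded.

Apply (F) inside $\Gamma$, sorting the weights by the sign of their imaginary parts. By (N2), this sorting is the one that defines $S_<$, $S_0$ and $S_>$. Since $S\in\Gamma$ and the factorisation is unique in $\mathbf N$, all three factors lie in $\Gamma$. So does $S_0^{1/2}=\exp(\frac12\log S_0)$.
\end{proof}

We now pass to several variables. Consider germs at $0$ on quadrants $\{(X,Y):X_i\ge0,\ Y_j\in\R\}$. Given a class $\cC$ of such germs, call a map between quadrants \emph{admissible} if it preserves the origin, its components lie in $\cC$, and each $X$-component is either $0$ or a positive unit of $\cC$ times a monomial in the $X$-variables.

\begin{lemma}\label{lem:class}
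There is a class $\cC$ of algebras of smooth real germs that contains the analytic germs and the entries of $\re H^\circ$ and $\im H^\circ$, and has the following properties.
\begin{itemize}
\item[(C1)] A germ with zero Taylor series is zero.
\item[(C2)] $\cC$ is closed under derivatives and admissible substitutions.
\item[(C3)] If $f\in\cC$ vanishes on a coordinate hyperplane, its quotient by that coordinate is in $\cC$.
\item[(C4)] If $f\in\cC$ and $f(0)=0\ne\partial_{Y_j}f(0)$, the solution $Y_j$ of $f=0$ is in $\cC$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:mono}
Let $p$ be an infinitesimal point of a quadrant. Take finitely many quotients of germs in $\cC$ whose denominators do not vanish at $p$. There are an admissible map $\rho$ and an infinitesimal point $p'$ with positive coordinates such that $\rho(p')=p$, $d\rho(p')$ is injective, and each quotient becomes $0$ or a Laurent monomial times a unit. The quotients that are finite at $p$ become members of $\cC$.
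\end{lemma}

The proofs are in Appendices A and B.

\section{The o-minimal structure and its applications}

\subsection{Amplitudes and phases}

Let $\mathcal T_n$ be the set of real-valued functions that are constant linear combinations of the components of a steady solution of a unitary system on $\R^n$. Direct sums and tensor products show that $\mathcal T_n$ is an algebra. By conjugation it contains the real and imaginary parts of all such components.

If $f$ is analytic and subanalytic, then $(f,1)$ and $e^f$ are steady solutions of unitary systems, so $f,e^f\in\mathcal T_n$. The differential equations then show that $\mathcal T_n$ is closed under derivatives. Let $\Rh$ be the structure generated by all the $\mathcal T_n$. It expands $\R_{\mathrm{an},\exp}$.

\begin{theorem}\label{thm:omin}
The structure $\Rh$ is o-minimal.
\end{theorem}

\begin{proof}
Apply (L) to the quotients of members of $\mathcal T_n$ by nowhere vanishing members. It suffices to show that a square system $F$ with components in $\mathcal T_n$ has finitely many nondegenerate zeros. Otherwise it has a nonstandard one, $\xi$. We reach a contradiction by counting valuations, in the manner of Wilkie (1996). The valuation $v(x)$ of a nonzero $x\in{}^*\R$ is its class modulo the finite elements that are not infinitesimal.

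By taking a direct sum, we may assume that $F$ comes from one steady solution. Apply Lemma~\ref{lem:nf} at $\xi$. In the new coordinates $X$, of which there is at least one, $F$ vanishes at $p$ and $dF(p)$ is injective. By Lemma~\ref{lem:can}(b), only blocks with $\im\lambda_k$ analytic contribute to $F$. Hence $F=\tilde F(X,\ell,y)$, where $\tilde F$ is a polynomial in $(\ell,y)$ with coefficients in $\cC$, and
\begin{align}
 X_i=e^{\ell_i},\qquad y_j=\exp(a_j\cdot\ell+\re\lambda_{k_j}) \label{eq:ee}
\end{align}
for certain real vectors $a_j$.

Regard $X,\ell,y$ as independent variables, and let $\tilde p$ be the point above $p$. Write the equations \eqref{eq:ee} as $\beta_\nu=e^{\alpha_\nu}$, and put $\eta_\nu=d\beta_\nu/\beta_\nu-d\alpha_\nu$. The $\eta_\nu$ and the components of $d\tilde F$ span the cotangent space at $\tilde p$. Write each $\ell_i$ and $y_j$ as $c+Y$ or $1/Y$, with $c\in\R$ and $Y$ infinitesimal at $\tilde p$. Then $\tilde F$, $\alpha_\nu$ and $\beta_\nu$ are quotients of germs in $\cC$.

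Replace the $\beta_\nu$ by a suitable basis of their group of monomials, and the $\alpha_\nu$ by the corresponding integer combinations. We may then assume that, at $\tilde p$, the valuations of $\beta_1,\dots,\beta_m$ are independent over $\mathbb Q$ and the others are zero. Here $m\ge1$, because $X_1$ is infinitesimal.

The group generated by these valuations has finitely many archimedean classes. Choose an infinite monomial $\beta=e^\alpha$ whose valuation lies in the smallest nonzero class. Then $\alpha$ is infinite and is smaller than every positive power of $\beta$. So $v(\beta_1),\dots,v(\beta_m),v(\alpha)$ are independent.

Apply Lemma~\ref{lem:mono} to $\tilde F$, $\alpha$ and all the $\alpha_\nu$ and $\beta_\nu$. For $\nu>m$ both $\alpha_\nu$ and $\beta_\nu$ are finite, so they become members of $\cC$. Apply the lemma again to the germs $\beta_\nu-e^{\alpha_\nu}$, $\nu>m$. Let $n'$ be the number of variables in the resulting chart.

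A monomial times a unit does not vanish at a point with positive infinitesimal coordinates. Thus $\tilde F$ and the $\beta_\nu-e^{\alpha_\nu}$, $\nu>m$, vanish identically in the chart. The chart is an immersion at our point, so $\eta_1,\dots,\eta_m$ span its cotangent space, and $n'\le m$. On the other hand, the valuations of the $n'$ coordinates generate a group containing $m+1$ independent elements. This is a contradiction.
\end{proof}

A solution on a set $\Omega$ means a function that is locally the restriction of a holomorphic solution.

\begin{theorem}\label{thm:amp}
Let \eqref{eq:P} be unitary on a subanalytic set $\Omega\subset\C^d\setminus Z$. Then $\Omega$ has a finite subanalytic partition such that, on each piece, every solution on $\Omega$ has the form
\begin{align}
 G(\theta)=A(\theta)\,e^{\ii\phi(\theta)}\,v. \label{eq:amp}
\end{align}
Here $A$ is an invertible matrix definable in $\Rh$, $\phi$ is a real diagonal subanalytic matrix, and only the constant vector $v$ depends on $G$.

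A solution $G$ is definable in $\Rh$ if and only if it is steady. Otherwise the sine function is definable in $(\Rh,G)$.
\end{theorem}

\begin{proof}
For each $\xi\in{}^*\Omega$ take $\rho$ from Lemma~\ref{lem:nf} and $\delta$ from Lemma~\ref{lem:can}(a). By saturation, finitely many of the sets $\rho((0,\delta)^n)$ cover $\Omega$. Refine them to a partition, and choose a subanalytic section $\sigma$ of $\rho$ on each piece. Put
\[
 A=(\Phi^\circ e^{-\ii\im\Lambda})\circ\sigma,\qquad \phi=(\im\Lambda)\circ\sigma.
\]
The twists in Lemma~\ref{lem:can}(a) preserve unitarity, and there is a semialgebraic analytic diffeomorphism from $\R^n$ onto $(0,\delta)^n$. So $A$ is definable, and \eqref{eq:amp} holds.

If $G$ is steady, then by Lemma~\ref{lem:can}(b) only bounded phases occur, and $G$ is definable. If it is not, apply \eqref{eq:can} with $n=1$ along an arc where steadiness fails. Some component of $A^{-1}G$ is then a nonzero multiple of $e^{\ii\varphi}$, with $\varphi$ a nonconstant real polynomial in $1/\tau$. This defines the sine function.
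\end{proof}

The next theorem assumes nothing about the system beyond integrability.

\begin{theorem}\label{thm:iff}
Let $\Phi$ be a fundamental matrix of \eqref{eq:P} on a simply connected open semialgebraic set $\Omega\subset\R^d\setminus Z$. The following are equivalent.
\begin{itemize}
\item[(i)] $\Phi$ is definable in some o-minimal expansion of the real field.
\item[(ii)] The exponents are real along every arc in $\Omega$ given by Laurent polynomials.
\item[(iii)] $\Phi$ is definable in $\Rh$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:omin} gives (iii)$\Rightarrow$(i).

Assume (i) and take an arc as in (ii). Choose a common eigenvector of $\Lambda$ and $L$, with eigenvalues $\lambda$ and $\alpha$. It gives a solution
\begin{align}
 e^\lambda\tau^{\alpha+k}(v+o(1)),\qquad v\ne0,\quad k\in\mathbb Z. \label{eq:rot}
\end{align}
Unless $\lambda$ and $\alpha$ are real, the real part of one component changes sign infinitely often. This contradicts (i), so (ii) holds.

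Assume (ii), and let $\gamma$ be any arc in $\Omega$. The distance from $\gamma(\tau)$ to the complement of $\Omega$ is at least a power of $\tau$. So a sufficiently long truncation $\gamma'$ is also an arc in $\Omega$. Along the segment from $\gamma(\tau)$ to $\gamma'(\tau)$, the coefficient $\sum_i(\gamma_i'-\gamma_i)P_i$ is holomorphic at $\tau=0$ if the truncation is long enough. Transport along this segment is then a holomorphic equivalence between the two restricted systems. Hence the exponents along $\gamma$ are real. The system is unitary and every solution is steady, so Theorem~\ref{thm:amp} gives (iii).
\end{proof}

\subsection{Counting roots}

\begin{corollary}\label{cor:bez}
Let $G$ be an entire solution of a system \eqref{eq:P} that is unitary on $\C^d\setminus Z$. There is an exponent $N$, and for each $k$ a constant $K$, with the following property. For all polynomials $Q_1,\dots,Q_d$ of degree at most $k$ and all $R\ge1$, the equations $Q_i(\theta,G(\theta))=0$ have at most $KR^N$ isolated roots with $|\theta|<R$.
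\end{corollary}

\begin{proof}
A holomorphic map $\C^d\to\C^d$ is open near an isolated zero. After adding small generic constants to the $Q_i$, it is therefore enough to count isolated roots outside $Z$.

Work on one piece of \eqref{eq:amp}, and discard the phases $\phi_j$ with $v_j=0$. On a bounded set $G$ is subanalytic, so each remaining $e^{\ii\phi_j}$ is definable there. By Theorem~\ref{thm:omin}, $\phi_j$ is bounded on bounded sets. Being subanalytic, it is $O(R^a)$ on the ball of radius $R$, for some $a\ge0$.

For $s\in\R^r$ consider the set of $\theta$ in the piece such that
\[
 |\phi_j(\theta)-s_j|\le\pi\ \text{ for all }j,\qquad Q_i\bigl(\theta,Ae^{\ii(\phi-\operatorname{diag}s)}v\bigr)=0\ \text{ for all }i.
\]
These sets form a definable family, parametrised by $s$ and the coefficients of the $Q_i$. They therefore have a bounded number of isolated points. Each root to be counted is an isolated point of one of $O(R^{ar})$ such sets, with $s\in(2\pi\mathbb Z)^r$.
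\end{proof}

\subsection{The Bingham system}

\begin{corollary}\label{cor:sym}
Let $\Omega$ be as in Theorem~\ref{thm:iff}. If the $P_i(\theta)$ are Hermitian on $\Omega$, every solution is definable in $\Rh$.
\end{corollary}

\begin{proof}
Along an arc the coefficient matrix is Hermitian and meromorphic. By Rellich's theorem it equals $U\Delta U^*$, where $U$ is unitary and analytic at $0$, and $\Delta$ is real, diagonal and meromorphic. The vector $U^*G$ solves a system with matrix $\Delta-U^*U'$. The second summand is bounded, and the differences of the entries of $\Delta$ have constant sign near $0$. By Levinson (1948) there is a fundamental matrix $(I+o(1))\exp\int\Delta\,d\tau$.

It follows that $G/|G|$ converges as $\tau\to0$ for every nonzero solution. By \eqref{eq:rot} the exponents are real, and Theorem~\ref{thm:iff} applies.
\end{proof}

In \eqref{eq:SK}, the off-diagonal entries of $P_i$ are $1/(2(\theta_i-\theta_j))$ in positions $(i,j)$ and $(j,i)$, and zero elsewhere. So Corollary~\ref{cor:sym} applies on each chamber of $\R^d\setminus Z$. It also applies to the system of Sei and Kume for parameters with multiplicities $d_j$, after $G_j$ is divided by $\sqrt{d_j}$.

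For example, the likelihood equations of a semialgebraic submodel have a bounded number of isolated roots, whatever the data and the sample size. A holonomic gradient computation started from an inexact vector follows a different solution of \eqref{eq:SK}. Since the whole fundamental matrix is definable, on each chamber the bound is also uniform over all starting vectors.

\section{Discussion}

Theorem~\ref{thm:iff} reduces the o-minimality of a Pfaffian system to formal computations in one variable. For unitary systems, Theorem~\ref{thm:amp} shows that all oscillation comes from explicit factors $e^{\ii\phi}$. It also shows that no further solution of such a system can be added to $\Rh$ without losing o-minimality.

The results have three limits. First, the bounds are not effective. Second, a single solution that is not steady may still be o-minimal in a structure incompatible with $\Rh$; Rolin et al.\ (2007) give examples of incompatible trajectories. Third, we have not proved \eqref{eq:amp} for systems that are not unitary. Their phases contain logarithms, so the choice made in \eqref{eq:can} would have to change across walls that are not subanalytic.

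\appendix
\section*{Appendices}

\section{The quasi-analytic class}

We prove Lemma~\ref{lem:class}. Let $\cK$ consist of the values at $S_<S_0^{1/2}$ of all terms, over all finite sets of thin tubes. It is closed under (T1)--(T4). By Lemma~\ref{lem:key}, a member with zero asymptotic series is zero.

A \emph{formal arc} $\hat\gamma$ in a quadrant is a tuple in $\tau\R[[\tau]]$ whose $X$-components are zero or have positive leading coefficient. Let $\gamma_M$ be its truncation at degree $M$. Put $\pi_M=\gamma_M+\tau^Mw$, where $w_i$ is omitted for the zero $X$-components.

Let $\cC$ consist of the smooth real germs $f$ such that every derivative $Df$ satisfies two conditions. It is analytic on each open face of the quadrant, including the interior. For each formal arc and all large $M$, the function $(Df)\circ\pi_M$ is the restriction to real $w$ of a member of $\cK$.

These germs form algebras, are closed under derivatives and include the analytic germs. In the coordinates of the normal form, $\pi_M$ is a thin tube for large $M$. Lemma~\ref{lem:can}(c) therefore shows that the entries of $\re H^\circ$ and $\im H^\circ$ lie in $\cC$. The operations in (C2)--(C4) preserve smoothness and analyticity on faces, so for them we check only the condition on arcs.

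(C1) Take $\hat\gamma=(\tau,\dots,\tau)$. If $f$ has zero Taylor series, then $f\circ\pi_M$ has zero asymptotic series and so vanishes. Thus $f$ vanishes on an open subset of the interior, and hence everywhere.

(C2) Let $\rho$ be admissible and $\hat\gamma=\hat\rho(\hat\gamma')$. If an $X$-component of $\hat\gamma$ is zero, the same component of $\rho\circ\pi'_{M'}$ vanishes identically. For large $M'>M$ we can therefore write $\rho\circ\pi'_{M'}=\pi_M(\tau,W)$. Here $W=O(\tau)$, and $W\in\cK$ by (T4). Now use (T1) and the chain rule.

(C3) Let $z$ be the coordinate. If $z\circ\pi_M=0$, the derivatives of $f/z$ on the image of $\pi_M$ are constant multiples of derivatives of $f$. Otherwise $z\circ\pi_M$ is a power of $\tau$ times either a unit or some $w_i$. Since $z^kD(f/z)\in\cC$ for large $k$, we conclude by (T3) and (T4).

(C4) Let $Y_j=a(z)$ be the solution, where $z$ denotes the other variables. Extend a formal arc $\hat\gamma$ in $z$ by the component $\hat a(\hat\gamma)$. Then $\tau^{-M}f\circ\pi_M$ lies in $\cK$ and satisfies the hypotheses of (T2) in the new variable $w_j$. Solving for $w_j$ shows that $a\circ\pi_M\in\cK$. The derivatives of $a$ are rational functions of derivatives of $f$, with unit denominators, so (T1) covers them. \qed

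\section{Monomialisation at a point}

We prove Lemma~\ref{lem:mono} by the method of van den Dries and Speissegger (2000) and Rolin et al.\ (2003), following only the branch that contains $p$. Every substitution below is admissible and is an immersion at the point.

A coordinate that vanishes at $p$ can be set to zero. A $Y$-variable that does not vanish can be made an $X$-variable, after a change of sign if necessary. Admissible maps preserve the form ``unit times a monomial in the $X$-variables''. We may therefore treat the germs one at a time.

\emph{Monomials.} Let $X^a$ be a Laurent monomial that is finite at $p$. If $a$ has entries of both signs, let $a_i$ be the largest and $a_j$ the smallest. Substitute $X_i=X_jX_i'$ or $X_j=X_iX_j'$, whichever leaves the new variable finite at $p$. One extreme entry is replaced by $a_i+a_j$, which lies strictly between the extremes. So the process ends with all exponents of one sign.

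Now write each variable that is not infinitesimal as $c+Y$, with $c>0$. The composite map is admissible, and $X^a$ has become a monomial times a unit. Several monomials can be treated in turn before this last translation. This proves the final assertion of the lemma, once numerators and denominators have been monomialised.

\emph{Reduction to finite order.} Let $0\ne f\in\cC$. We use induction on the number of variables, and we are done whenever this number drops. Make all variables $X$-variables. The Taylor series of $f$ is nonzero by (C1), and it has finitely many minimal monomials. Apply the previous step to their quotients by the one that is largest at $p$.

Distinct monomials remain distinct under the monomial substitutions. The series therefore becomes $X^b\hat g$, where $\hat g(0,Y)$ is a nonzero polynomial. By (C1)--(C3), $f=X^bg$ with $g\in\cC$. If $g$ is a unit we are done. Otherwise, after a linear change of the $Y$-variables, $g$ has finite order $k\ge1$ in one of them, say $Y$. Let $z$ denote the other variables.

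\emph{Lowering the order.} By (C4) we can translate $Y$ so that $\partial_Y^{k-1}g(z,0)=0$. By (C3),
\[
 g=uY^k+\sum_{j=2}^kg_j(z)Y^{k-j},
\]
where $u$ is a unit and $g_j(0)=0$. If all the $g_j$ vanish we are done. Otherwise monomialise them by induction, replace the variables $z$ by their $k!$th powers, and apply the step on monomials. This gives a nonconstant monomial $\mu$ such that $g_j=\mu^jh_j$, where $h_j\in\cC$ and some $h_j$ is a unit.

If $Y/\mu$ is infinite at $p$, make $Y$ an $X$-variable and apply the step on monomials to $\mu/Y$. Then $g$ is $Y^k$ times a unit.

If $Y/\mu$ is finite with standard part $c$, substitute $Y=\mu(c+Y')$. Then $g=\mu^kg'$, and
\[
 g'(0,Y')=u(0)(c+Y')^k+\sum_{j=2}^kh_j(0)(c+Y')^{k-j}.
\]
As a polynomial in $c+Y'$ this has no term of degree $k-1$ and has a nonzero lower term. So it has no root of multiplicity $k$. Thus $g'$ has order less than $k$ in $Y'$, and induction on $k$ finishes the proof. \qed

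\section*{References}
\small
\begin{description}
\item Bakker, B. and Mullane, S. (2023). Definable structures on flat bundles. \emph{Bull. London Math. Soc.} 55.
\item Balser, W., Jurkat, W. B. and Lutz, D. A. (1979). A general theory of invariants for meromorphic differential equations, II. \emph{Funkcial. Ekvac.} 22.
\item Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67.
\item Cornalba, M. and Shiffman, B. (1972). A counterexample to the ``transcendental Bezout problem''. \emph{Ann. of Math.} 96.
\item van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\item van den Dries, L. and Speissegger, P. (2000). The field of reals with multisummable series and the exponential function. \emph{Proc. London Math. Soc.} 81.
\item \'Ecalle, J. (1992). \emph{Introduction aux fonctions analysables et preuve constructive de la conjecture de Dulac}. Hermann.
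\item Grimm, T. W., Ravazzini, G. and van Vliet, M. (2024). Taming non-analyticities of QFT observables. arXiv:2407.08815.
\item Kedlaya, K. S. (2011). Good formal structures for flat meromorphic connections, II: excellent schemes. \emph{J. Amer. Math. Soc.} 24.
\item Khovanskii, A. G. (1991). \emph{Fewnomials}. American Mathematical Society.
\item Le Gal, O., Sanz, F. and Speissegger, P. (2013). Non-interlaced solutions of 2-dimensional systems of linear ordinary differential equations. \emph{Proc. Amer. Math. Soc.} 141.
\item Levinson, N. (1948). The asymptotic nature of solutions of linear systems of differential equations. \emph{Duke Math. J.} 15.
\item Lion, J.-M. (2002). Finitude simple et structures o-minimales. \emph{J. Symbolic Logic} 67.
\item Majima, H. (1984). \emph{Asymptotic Analysis for Integrable Connections with Irregular Singular Points}. Lecture Notes in Math. 1075, Springer.
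\item Malgrange, B. and Ramis, J.-P. (1992). Fonctions multisommables. \emph{Ann. Inst. Fourier} 42.
\item Martinet, J. and Ramis, J.-P. (1991). Elementary acceleration and multisummability, I. \emph{Ann. Inst. H. Poincar\'e Phys. Th\'eor.} 54.
\item Mochizuki, T. (2011). \emph{Wild Harmonic Bundles and Wild Pure Twistor D-modules}. Ast\'erisque 340.
\item Nakayama, H., Nishiyama, K., Noro, M., Ohara, K., Sei, T., Takayama, N. and Takemura, A. (2011). Holonomic gradient descent and its application to the Fisher--Bingham integral. \emph{Adv. in Appl. Math.} 47.
\item Rolin, J.-P., Sanz, F. and Sch\"afke, R. (2007). Quasi-analytic solutions of analytic ordinary differential equations and o-minimal structures. \emph{Proc. London Math. Soc.} 95.
\item Rolin, J.-P., Speissegger, P. and Wilkie, A. J. (2003). Quasianalytic Denjoy--Carleman classes and o-minimality. \emph{J. Amer. Math. Soc.} 16.
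\item Sabbah, C. (2013). \emph{Introduction to Stokes Structures}. Lecture Notes in Math. 2060, Springer.
\item Sei, T. and Kume, A. (2013). Calculating the normalising constant of the Bingham distribution on the sphere using the holonomic gradient method. arXiv preprint; \emph{Stat. Comput.} 25 (2015).
\item Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9.
\item Wilkie, A. J. (1999). A theorem of the complement and some new o-minimal structures. \emph{Selecta Math.} 5.
\end{description}

\end{document}
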